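# Describing Two Clusters - A Classification of Conflict Graph Classes Closed Under Deletion and Duplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that two given clusters must be explained by disjoint sets of tags. Davidson, Gourru and Ravi showed that deciding whether this can be done is **NP**-complete. We ask which patterns of tag sharing cause the difficulty. The pattern is recorded by the *conflict graph*, which joins two items from different clusters when they share a tag. We classify all classes of bipartite conflict graphs that are closed under deleting and duplicating vertices. The answer depends only on the members in which one side has bounded degree. If these have treewidth $n^{o(1)}$, then instances of size $M$ can be solved exactly in time $2^{O(M^\varepsilon)}$ for every $\varepsilon>0$. This holds however dense the instances are, and even when each cluster may ignore a given number of items. Otherwise, 3SAT reduces to the class by polynomial size circuits for infinitely many input lengths. Thus the criterion is exact if, for some $\delta>0$, 3SAT needs circuits of size $2^{\ell^\delta}$ for all large lengths $\ell$. For conflict graphs of polylogarithmic sim-width, our algorithm takes quasi-polynomial time.

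## 1 Introduction and Motivation

A clustering is often computed from one kind of data and explained with another. For example, two Twitter communities may be found from follower links and then described by hashtags. In the cluster description problem of Davidson, Gourru and Ravi [5], each community receives a set of hashtags. Every user must have used a hashtag from the set of their own community, and no hashtag may be given to both. The problem is **NP**-complete already for two clusters [5], so we would like to know which instances can still be solved exactly.

The two communities compete only through hashtags that both have used. Join two users from different communities if they have a hashtag in common, and call the result the conflict graph. Tractable cases are known at two extremes. It is noted in [5] that instances whose SAT encoding has constant treewidth are easy. If instead *every* pair of users from different communities conflicts, the problem is the complement of monotone duality testing, which has a quasi-polynomial algorithm [7]. So large treewidth does not by itself cause hardness.

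We show that hardness requires large treewidth in a *sparse* induced subgraph of the conflict graph. For classes closed under deleting and duplicating vertices, this condition is also sufficient.

We state the classification in Section 3. Section 4 introduces a game on graphs, and Section 5 turns a winning strategy into an algorithm. Section 6 gives further consequences and concludes. The remaining proofs are in the supplementary material.

The paper makes the following contributions.

(1) We give a $2^{O(M^\varepsilon)}$ time exact algorithm for two clusters, with a budget of ignored items for each. It applies whenever the induced subgraphs of the conflict graph with bounded degree on one side have treewidth at most a small power of $M$ (Theorem 3.1). No decomposition has to be supplied.

(2) We prove a matching non-uniform hardness result for classes closed under deletion and duplication (Theorem 3.2). Under a circuit lower bound hypothesis, this classifies all such classes (Corollary 3.3).

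(3) We obtain quasi-polynomial time for two clusters whose conflict graph has polylogarithmic sim-width (Theorem 6.1). This includes both bounded treewidth and complete bipartite conflict graphs.

(4) We derive subexponential algorithms for SAT and MaxSAT when the incidence graphs satisfy the same structural condition (Corollary 6.2).

## 2 Related Work

Sambaturu et al. [20] approximate cluster descriptions by relaxing the coverage requirement. Our algorithms are exact and restrict the structure of the instance instead.

Galesi and Kullmann [8] related complete bipartite conflict graphs to the duality problem of Fredman and Khachiyan [7]. A faster algorithm for that special case appears in [6]. Ganian and Szeider [9] study the treewidth of conflict graphs. For incidence graphs of formulas, tractable cases include chordal bipartite graphs [18] and bounded mim-width with a given decomposition [19]. There is also a dichotomy for finitely defined classes closed under self-intersection [4]. The closest classification in spirit is that of Grohe [13] for constraints of bounded arity, where treewidth (up to homomorphic equivalence) is the only source of tractability. Our setting differs in that (i) tag sets have unbounded size and (ii) tractable classes may have linear treewidth. Our hardness proof is a standard grid reduction as in [13]. The new part is the algorithm.

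We borrow several ideas. Branching on a clause that is almost falsified comes from [7]. Keeping the overlap of many neighborhoods low by an exponential weighting comes from the independent set algorithms of Gartland and Lokshtanov [11] and Gartland et al. [12]. We use the region growing method of Leighton and Rao [17]. Flow and separator duality has been applied to induced subgraphs in [16, 3], and our game is named after the splitter game of [14].

## 3 The Two-Cluster Description Problem

The input is a set $S$ of items, divided into clusters $C_1$ and $C_2$, and a set $T$ of tags. Each item has a subset of $T$ as its tag set. Let $M=|S|+|T|\ge 2$. Enlarging a descriptor never uncovers an item, so we may describe the clusters by an **assignment**, which gives each tag to exactly one cluster. An item is **covered** if one of its tags is given to its own cluster.

Given a budget $b=(b_1,b_2)$, a **solution** is an assignment that leaves at most $b_j$ items of $C_j$ uncovered, for $j=1,2$. We call the problem of finding a solution, or reporting that none exists, **Cover-or-Forget** (CoF), after the formulation in [5]. The case $b=(0,0)$ is the **Disjoint Tag Descriptor Feasibility** (DTDF) problem of [5] for two clusters.

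The **conflict graph** has vertex set $S$ and joins $s\in C_1$ to $s'\in C_2$ when they share a tag. We use the following terms.

(a) A bipartite graph is **$d$-sparse** if it has a bipartition in which every vertex on one side has degree at most $d$.

(b) A class of bipartite graphs is **thin** if, for all $d$ and $\gamma>0$, its $d$-sparse members with $n$ vertices have treewidth at most $n^\gamma$ once $n$ is large enough.

(c) To **duplicate** a vertex is to add a new vertex with the same neighbors. This is the effect of repeating an item.

A $d$-sparse graph has no $K_{d+1,d+1}$ subgraph. Hence complete bipartite graphs form a thin class. For each fixed $t$, so do the bipartite graphs with no induced cycle longer than $t$ (by [22]), and those with no $t$ pairwise disjoint and non-adjacent cycles (by [1]).

### 3.1 Complexity Classification

**Theorem 3.1** *For every $\varepsilon>0$ there are $d$ and $\gamma>0$ such that* CoF *can be solved deterministically in time $2^{O(M^\varepsilon)}$ whenever every $d$-sparse induced subgraph of the conflict graph has treewidth at most $M^\gamma$.*

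**Proof:** See the end of Section 5.

**Theorem 3.2** *Let $\mathcal G$ be a class of bipartite graphs that is closed under deleting and duplicating vertices and is not thin. Then there is a constant $c$ such that, for infinitely many $\ell$, a circuit of size $\ell^c$ maps every $\ell$-bit 3SAT formula to an equivalent* DTDF *instance with conflict graph in $\mathcal G$ and at most $c$ tags per item.*

**Proof:** See Section A of the supplementary material.

**Corollary 3.3** *Assume that for some $\delta>0$ and all large $\ell$, 3SAT on $\ell$-bit inputs needs circuits of size $2^{\ell^\delta}$. For a class $\mathcal G$ of bipartite graphs closed under deleting and duplicating vertices, the following are equivalent.*

*(i) $\mathcal G$ is thin.*

*(ii)* CoF *with conflict graphs in $\mathcal G$ can be solved in time $2^{O(M^\varepsilon)}$ for every $\varepsilon>0$.*

*(iii) The same holds for* DTDF.

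**Proof:** Theorem 3.1 shows that (i) implies (ii), and (ii) includes (iii). If (iii) holds and (i) fails, Theorem 3.2 gives 3SAT circuits of size $2^{O(\ell^{c\varepsilon})}$ for infinitely many $\ell$. Taking $\varepsilon<\delta/c$ contradicts the assumption. ∎

That (i) implies (ii) uses neither the assumption nor closure under duplication.

## 4 A Game Formulation

We write $N[v]$ for the closed neighborhood of $v$, and $N[P]$ for the union of $N[v]$ over $v\in P$. A vertex **touches** $P$ if it lies in $N[P]$. Intersections with multisets are counted with multiplicity, and $\log$ has base 2.

For a positive integer $R$, the **$R$-game** on a graph $G$ is played by Splitter and Adversary. A position is a connected set $W$ of vertices. Adversary first chooses a component of $G$. Each move then has two parts.

(a) Splitter names a multiset $X$ of at most $R^2$ vertices of $G$. It defines weights and a set of *heavy* vertices:
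$$w(v)=(1+1/R)^{|N[v]\cap X|},\qquad H=\{u\in W:\ w(N[u]\cap W)\ge w(W)/R\}.$$

(b) Adversary deletes either $H$ or a subset of $W$ of weight at least $w(W)/(2R)$. Adversary then chooses a component of what remains of $W$ as the new position.

Splitter wins if nothing remains after at most $R^2$ moves. Neighborhoods always refer to the original graph $G$. The following is our main structural result.

**Theorem 4.1** *Fix an integer $L\ge 7$, let $d=48L^2$ and let $n$ be sufficiently large. For every bipartite graph $G$ with at most $n$ vertices, either Splitter wins the $\lceil n^{11/L}\rceil$-game on $G$, or $G$ has a $d$-sparse induced subgraph of treewidth at least $n^{1/L^2}/d-1$.*

**Proof:** See Section B of the supplementary material.

## 5 A Relaxed Setting and Subexponential Time Algorithm

**A Note on Terminology.** Our recursion shortens tag sets. This destroys conflicts, and a subgraph of the conflict graph may be much worse than the graph itself. We therefore keep the lost edges. A **relaxed instance** has items, tags and a bipartite graph $G$ between the two clusters that includes every conflict. An edge whose ends share no tag is **virtual**. A **core** for a budget $b$ is a set $J$ of items such that:

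(i) no virtual edge has both ends in $J$, and

(ii) every assignment that leaves at most $b_j$ items of $J\cap C_j$ uncovered, for $j=1,2$, covers all items outside $J$.

A budget is a **target** if it has both a solution and a core. The algorithm is never told the core. It returns a list of assignments that contains a solution for every target. In an ordinary instance the set of all items is a core, so this solves CoF.

### 5.1 Simplifying and Splitting an Instance

To **fix** some tags is to assign them to clusters and remove them, together with the items they cover. An uncovered item left without tags is also removed, and the budget of its cluster drops by one. The operation is **valid** if some solution agrees with it.

**Lemma 5.1** *Let $b$ be a target with core $J$. After a valid fixing, or after deleting items outside $J$, the new budget is a target and the surviving items of $J$ form a core. Every solution of the new instance, together with the fixed tags, solves the old one.*

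**Proof:** An assignment that meets the budget on $J$ covers every other item. So deleting items outside $J$ changes neither the solutions nor the core.

Now consider a valid fixing. It creates no virtual edge, since fixing a tag shared by items of different clusters covers one of them. An item removed without being covered is uncovered in some solution, so it lies in $J$. Hence an assignment meets the new budget on the survivors of $J$ exactly when its extension meets the old budget on $J$. In that case the extension covers all other items and solves the old instance. A solution exists by validity. ∎

Let $(U,V)$ be a partition of the tags, and allot each item to one of the two sides. The instance $I_U$ consists of the items allotted to $U$, with tag sets cut down to $U$, and the subgraph of $G$ that they induce. Define $I_V$ in the same way.

**Lemma 5.2** *Let $b$ be a target. Suppose that each item either has all its tags on its side, or is covered by a tag on its side in every solution. Then $I_U$ and $I_V$ have targets $b_U$ and $b_V$ such that any solutions for these targets combine into a solution for $b$.*

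**Proof:** Let $J$ be a core and $(y^*,z^*)$ a solution, where $y^*$ assigns $U$ and $z^*$ assigns $V$. Let $b_U$ count the items of each cluster that $y^*$ leaves uncovered in $I_U$, and define $b_V$ likewise. By the hypothesis, these are exactly the items that $(y^*,z^*)$ leaves uncovered. Thus $b_U+b_V\le b$, and any two solutions combine as claimed.

By symmetry it remains to find a core for $b_U$. Let $J_U$ consist of the items of $J$ that are allotted to $U$ and are not covered by $z^*$. Two adjacent items of $J_U$ share a tag. This tag is not in $V$, since $z^*$ would then cover one of them. So (i) holds.

For (ii), let $y$ meet the budget $b_U$ on $J_U$. Then $(y,z^*)$ meets the budget $b_U+b_V\le b$ on $J$. It therefore covers all items outside $J$ and is a solution. Consider an item $s$ of $I_U$ outside $J_U$. If all its original tags are in $U$, then $s\notin J$, so $y$ covers it. Otherwise $y$ covers it by the hypothesis, applied to the solution $(y,z^*)$. ∎

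### 5.2 From a Strategy to an Algorithm

**Theorem 5.3** *Suppose that we are given an integer $R\ge2$ such that Splitter wins the $R$-game on every induced subgraph of the conflict graph. Then* CoF *can be solved in time $2^{O(R^7\log^4M)}$.*

**Proof:** We first list a small family of partitions of the tags. We then play the game in such a way that each item deleted by Adversary either disappears from the instance or can be safely cut down for *every* partition in the family. The play itself selects the partition to which Lemma 5.2 is applied. Algorithm 1 summarizes the procedure.

Consider a relaxed instance $I$ with graph $G$, items $S$ and tags $T$. We may assume that $|T|\ge2$. Items without tags are removed and charged to the budget.

**The family of partitions.** A tag is *contested* in a set of items if, in $I$, items of both clusters in that set have it. These items induce a connected subgraph. So different components of an induced subgraph of $G$ contest disjoint sets of tags. Adversary will always choose a component with the most contested tags, breaking ties by a fixed rule. Every component not chosen then contests at most $|T|/2$ tags.

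A *transcript* is a sequence of at most $R^2$ pairs $(X_i,Y_i)$. Here $X_i$ is Splitter's multiset in move $i$. The multiset $Y_i$ is either empty or consists of $r=\lceil 8R^2\ln(2M)\rceil$ items. Let $H_i$ be the heavy set given by $X_i$ at the current position $W$. The set deleted in move $i$ is
$$D_i=\begin{cases}H_i&\text{if } Y_i\text{ is empty},\\ \{v\in W:\ |N[v]\cap Y_i|\ge r/(2R)\}&\text{otherwise.}\end{cases}$$
The second choice is legal whenever all members of $Y_i$ lie in $H_i$. In that case $\sum_{v\in W}w(v)|N[v]\cap Y_i|/r\ge w(W)/R$, and vertices outside $D_i$ contribute at most $w(W)/(2R)$. Hence $w(D_i)\ge w(W)/(2R)$.

A transcript is *complete* if nothing remains at its end. Put $D=\bigcup_iD_i$. The components of $G-D$ are then exactly those that Adversary did not choose. Since each contests at most $|T|/2$ tags, a greedy rule divides them into two groups that contest at most $2|T|/3$ tags each. The tags contested by the first group form the *cut* of the transcript.

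Let $\mathcal U$ contain the cuts of all complete transcripts, the empty set, all singletons, and the complements of these sets. Then $\log|\mathcal U|=O(R^4\log^2M)$.

**Steps.** We modify a working copy of $I$ by steps of three kinds.

(S1) Fix one tag.

(S2) For an item $s$ and a set $U\in\mathcal U$, fix all tags of $s$ in $U$ to the cluster not containing $s$.

(S3) For an item $s$, delete all its virtual neighbors.

Choose a target and a core $J$ for the analysis. Call a step (S3) valid if $s\in J$. Such a step deletes only items outside $J$, so Lemma 5.1 applies to all valid steps.

**The play.** Let Splitter follow a winning strategy on $G$. In move $i$, let $B$ be the set of items of $H_i$ still present in the working copy, and let $\beta=|B|/(16R)$. While $B$ is nonempty and some valid step removes at least $\beta$ of its items, perform that step and update $B$ and $\beta$. This takes at most $16R\ln M+1$ steps. If $B$ becomes empty, take $Y_i$ to be empty.

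Otherwise, no valid step removes $\beta$ or more items of $B$. Any single item $s$ can be removed by a valid step: use (S1) if some solution covers $s$, and (S2) with $U=T$ otherwise. Hence $\beta>1$. By Hoeffding's inequality there is a multiset $Y_i$ of $r$ items of $B$ with
$$\frac{|N[v]\cap Y_i|}{r}\le\frac{|N[v]\cap B|}{|B|}+\frac1{4R}\qquad\text{for all } v.$$
With this choice, every $s\in D_i$ has $|N[s]\cap B|\ge4\beta$.

We next *clean* the working copy, with all counts taken before the cleaning.

- Delete each item with at least $\beta$ virtual neighbors in $B$. It is outside $J$, since otherwise (S3) would be valid.
- If at least $\beta$ items of $B$ from one cluster have a tag $t$, fix $t$ to the other cluster. Every solution does this, since otherwise (S1) would be valid.

Let $s\in D_i$ survive the cleaning. Before the cleaning, it shared tags with more than $4\beta-1-\beta>2\beta$ items of $B$ in the other cluster. For $U\in\mathcal U$, define $\mathrm{side}(s,U)$ to be $U$ if at least $\beta$ of these items shared a tag of $U$ with $s$, and $T\setminus U$ otherwise.

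**Claim 1:** At any later time at which $s$ is present, every solution covers $s$ by a tag in $\mathrm{side}(s,U)$. Moreover, $\mathrm{side}(s,\{t\})=T\setminus\{t\}$ for every tag $t$ that is still unfixed.

**Proof of Claim 1:** Before the cleaning, step (S2) for $s$ and $\mathrm{side}(s,U)$ would have removed at least $\beta$ items of $B$. So it was not valid, and every solution at that time covered $s$ by a tag in $\mathrm{side}(s,U)$. By Lemma 5.1, later solutions extend to solutions of that time. While $s$ is present, no fixed tag covers it. This proves the first statement. The second holds because the cleaning fixed every tag $t$ with $\mathrm{side}(s,\{t\})=\{t\}$. Claim 1 follows.

Since Splitter wins, the play produces a complete transcript. Claim 1 applies to every item of $D$ that is still present.

**The split.** Let $t$ be an unfixed tag that is not contested in $S\setminus D$. Choose a cluster $C_j$ containing all items of $S\setminus D$ that have $t$. Fixing $t$ to $C_j$ is valid. To see this, take any solution and move $t$ to $C_j$. Only items of $D$ could become uncovered, and by Claim 1 each of them is covered by another tag. We fix all such tags one after another.

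Let $U$ be the cut of the transcript. Every remaining tag is contested in one component of $G-D$. So each remaining item outside $D$ has its remaining tags either all inside $U$ or all outside $U$, and we allot it accordingly. We allot each remaining $s\in D$ to $\mathrm{side}(s,U)$. Lemma 5.2 now applies. Each of its two instances has at most $2|T|/3$ tags, and its graph is an induced subgraph of $G$.

---

**Algorithm 1:** Describe$(I)$

**Input:** A relaxed instance $I$ and the integer $R$.
**Output:** A list containing a solution for every target of $I$.

1. If there is at most one tag, return all assignments.
2. Compute $\mathcal U$.
3. **For** every complete transcript, and every choice of at most $16R\ln M+1$ steps for each of its moves, **do** the following on a fresh copy of $I$. Discard choices that cannot be carried out.
   - For each move $i$, perform its steps. If $Y_i$ is nonempty, also clean the instance and record the sides.
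   - Fix the tags not contested in $S\setminus D$, and split along the cut.
   - Call Describe on both parts. Combine each pair of returned assignments with the fixed tags.
4. Among the assignments produced, keep one for each pair of numbers of uncovered items in $I$. Return this list.

---

Once the transcript and the steps are given, the remaining operations do not refer to the target or the core. So for each target, Algorithm 1 tries the choices constructed above. Correctness follows from Lemmas 5.1 and 5.2 by induction on $|T|$.

A step has $O(M|\mathcal U|)$ options, and a play has $O(R^3\log M)$ steps. The loop therefore has $2^{O(R^7\log^3M)}$ iterations. Returned lists have size at most $(M+1)^2$, and the recursion has depth $O(\log M)$. This gives the stated time. ∎

**Proof of Theorem 3.1:** Choose an integer $L\ge7$ with $L>77/\varepsilon$. Let $d=48L^2$ and $\gamma=1/(2L^2)$. For large $M$ we have $M^\gamma<M^{1/L^2}/d-1$. By Theorem 4.1 with $n=M$, Splitter wins the $\lceil M^{11/L}\rceil$-game on every induced subgraph of the conflict graph. Theorem 5.3 gives time $2^{O(M^{77/L}\log^4M)}\le2^{O(M^\varepsilon)}$. ∎

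## 6 Additional Results and Conclusion

A better strategy in the game gives a faster algorithm. A graph has *sim-width* at most $k$ [15] if its vertices can be placed at the leaves of a tree of maximum degree 3 so that, for each tree edge, no induced matching of the graph has $k+1$ edges across the corresponding cut. Graphs of bounded treewidth, clique-width or mim-width have bounded sim-width.

**Theorem 6.1** *Given $k\ge1$,* CoF *on conflict graphs of sim-width at most $k$ can be solved in time $2^{(k\log M)^{O(1)}}$. The tree need not be given.*

**Proof:** See Section C of the supplementary material.

The next result concerns the incidence graph of a formula, which joins each clause to its variables.

**Corollary 6.2** *Let $\mathcal G$ be thin and closed under vertex deletion. For every $\varepsilon>0$, SAT and MaxSAT on formulas of size $M$ with incidence graph in $\mathcal G$ can be solved in time $2^{O(M^\varepsilon)}$.*

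**Proof:** We use the reduction in [5]. The tags are the literals, $C_1$ has an item $\{x,\bar x\}$ for each variable, and $C_2$ has an item for each clause. The conflict graph is the incidence graph. The budget $(0,b_2)$ has a solution iff some truth assignment falsifies at most $b_2$ clauses. Apply Theorem 3.1. ∎

Two restrictions in our results are essential. First, they do not extend to three clusters. Take a two-cluster instance, add a new tag $z$ to every item, and create a third cluster with the single item $\{z\}$. Feasibility is unchanged, although any two items from different clusters now conflict. Second, they do not extend to minimizing the size of the descriptors, which includes Set Cover even when the conflict graph has no edges.

In summary, for classes closed under deletion and duplication, and under the hypothesis of Corollary 3.3, describing two clusters is hard exactly when the class has sparse members of polynomial treewidth. We do not know whether polylogarithmic treewidth of the sparse induced subgraphs always gives quasi-polynomial time. We also do not classify the classes that are neither thin nor closed under duplication.

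# Supplementary Material

## A A Complexity Result for Classes That Are Not Thin

**Proof of Theorem 3.2:** We use three known facts.

(a) For an absolute constant $a>0$, every graph of treewidth $k$ has a square grid of side $\Omega(k^a)$ as a minor [2].

(b) A planar graph with $m$ vertices is a minor of a grid of side $O(m)$. A model can be computed in polynomial time from a visibility representation [21].

(c) Planar 3-coloring is **NP**-complete [10].

Since $\mathcal G$ is not thin, there are $d$ and $\gamma>0$ such that $\mathcal G$ has arbitrarily large $d$-sparse members $G$ with $n$ vertices and treewidth above $n^\gamma$. Let $V_1,V_2$ be the sides of such a $G$, where $V_2$ has degrees at most $d$. Let $\Pi$ be the graph on $V_1$ that joins vertices with a common neighbor. The neighborhood of each vertex of $V_2$ is a clique of $\Pi$, so $\mathrm{tw}(G)\le\mathrm{tw}(\Pi)+1$. By (a), $\Pi$ has a grid minor of side $n^{\Omega(1)}$. We build $G$ and a model of this grid into the circuit.

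Let $\ell=\lfloor n^{\gamma'}\rfloor$ for a small enough constant $\gamma'>0$. By (b) and (c), we can turn an $\ell$-bit formula into a planar graph that is 3-colorable iff the formula is satisfiable, together with a model of that graph in $\Pi$. Require equal colors on the edges of $\Pi$ inside each branch set. For each edge of the planar graph, require different colors on one edge of $\Pi$ between the two branch sets. Assign each requirement to a common neighbor in $V_2$ of its two ends. The DTDF instance is as follows.

1. The tags are the pairs $(x,i)$ with $x\in V_1$ and $i\in\{1,2,3\}$.
2. For each $x\in V_1$, cluster $C_1$ has an item with tags $(x,1),(x,2),(x,3)$.
3. For each $v\in V_2$, and each 3-coloring $\phi$ of its neighbors that violates a requirement assigned to $v$, cluster $C_2$ has an item with tags $(x,\phi(x))$, where $x$ ranges over the neighbors of $v$.

The conflict graph arises from $G$ by deleting and duplicating vertices of $V_2$, so it is in $\mathcal G$. There are at most $3^dn$ items, each with at most $\max(3,d)$ tags.

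Suppose that a coloring $\phi$ of $V_1$ meets all requirements. Giving the tags $(x,\phi(x))$ to $C_1$ and all others to $C_2$ covers every item. Conversely, given a solution, choose $\phi(x)$ so that $(x,\phi(x))$ is given to $C_1$. If $\phi$ violated a requirement, an item of $C_2$ would be uncovered. The construction takes time polynomial in $n$, and hence in $\ell$. ∎

## B A Winning Strategy for Splitter

In this section $G$ has at most $n$ vertices and $K=\log(4n)$.

### B.1 Collecting Distributions With Low Overlap

**Lemma B.1** *Let $R\ge8Q^2\ln(4n)$, where $Q$ is a positive integer. From any position, Splitter can play up to $Q$ rounds of $O(R\log n)$ moves each, with the following guarantee. At the end of round $i$, Splitter may choose any probability distribution $\nu_i$ on the current position. At all times after round $j$, every vertex $v$ of the position satisfies $\sum_{i\le j}\nu_i(N[v])\le K$.*

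**Proof:** Start with $X$ empty. In each round, Splitter repeats the move $X$ until Adversary deletes $H$ and the new position keeps at least half of the weight. At that point
$$w(N[u]\cap W)\le 2w(W)/R\qquad\text{for all }u\in W.\tag{1}$$
Every other move multiplies $w(W)$ by at most $1-1/(2R)$.

Given $\nu_i$, Hoeffding's inequality yields a multiset $Z_i$ of $R$ vertices of $W$ with $\nu_i(N[v])\le|N[v]\cap Z_i|/R+1/Q$ for all $v$. Add $Z_i$ to $X$. We have $(1+1/R)^h\le1+2h/R$ for $0\le h\le R$. So by (1), this addition multiplies $w(W)$ by at most $1+4/R$.

Hence $w(W)\le n(1+4/R)^Q\le2n$ throughout. All weights are at least 1, so each round has $O(R\log n)$ moves. Also $|X|\le QR\le R^2$. Finally, each $v\in W$ has $2^{|N[v]\cap X|/R}\le w(v)\le2n$, and the sampling errors add up to at most 1. ∎

### B.2 From Paths to Sparse Subgraphs

**Lemma B.2** *Let $G$ be bipartite with sides $V_1,V_2$, and let $\Gamma$ be a graph without isolated vertices. Suppose that each vertex $a$ of $\Gamma$ has an image $u_a$ in $G$, and each edge $e=ab$ has a path $P_e$ in $G$ from $N[u_a]$ to $N[u_b]$. Assume that:*

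*(i) each $u_a$ is in $V_1$ or is an end of one of the paths, and*

*(ii) each vertex $v$ on the paths touches $P_e$ for at most $\Delta$ edges $e$, and has $u_a\in N[v]$ for at most $\Delta$ vertices $a$.*

*Then $G$ has a $3\Delta$-sparse induced subgraph $G'$ with $\mathrm{tw}(G')+1\ge(\mathrm{tw}(\Gamma)+1)/(3\Delta)$.*

**Proof:** We maintain walks $P'_e$, initially equal to $P_e$. Process the vertices $v\in V_2$ in any order, skipping those that lie on no current walk. On each walk with at least two neighbors of $v$, replace the part strictly between the first and the last such neighbor by $v$.

The ends of the walks never change, and no vertex of $V_1$ is ever added to a walk. So every vertex on $P'_e$ touches $P_e$, and each vertex lies on at most $\Delta$ walks. A skipped vertex is never added later. A vertex $v\in V_2$ that is not skipped has, from its turn onward, at most two neighbors on each walk. It has none on $P'_e$ unless it touches $P_e$.

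Let $G'$ be induced by the final walks and all images $u_a$. By (i), each vertex of $V_2$ in $G'$ lies on a walk, so its degree is at most $2\Delta+\Delta$.

For each $a$, let $\Lambda_a$ consist of $u_a$ and the walks $P'_e$ with $a\in e$. These sets are connected, and $\Lambda_a$ meets $\Lambda_b$ for every edge $ab$. Each vertex of $G'$ lies on at most $\Delta$ walks and, by (ii), is the image of at most $\Delta$ vertices. So it lies in at most $3\Delta$ of the sets. In a tree decomposition of $G'$, replace each vertex $v$ by $\{a:v\in\Lambda_a\}$. The result is a tree decomposition of $\Gamma$. ∎

From now on, $L\ge7$ is fixed, $n$ is large and $g=\lceil n^{1/L^2}\rceil$. A random path is **$\kappa$-spread** if each vertex that can lie on it touches it with probability at most $\kappa$. An **obstruction** is either of the following.

(I) A $g^{-3}$-spread random path whose two ends are independent and uniform on some vertex set.

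(II) A number $\theta\in[1/n,1]$, a distribution $\nu$ on the vertices, and a $\theta g^{-3}$-spread random path. Every possible path $P$ must have $\nu(N[P])\ge\theta$, and every vertex $v$ of $P$ must have $\nu(N[v])\le\theta g^{-3}$.

**Lemma B.3** *A bipartite graph $G$ with an obstruction has a $48L^2$-sparse induced subgraph of treewidth at least $g/(48L^2)-1$.*

**Proof:** We apply Lemma B.2 with $\Delta=16L^2$ and $\mathrm{tw}(\Gamma)+1\ge g$. Recall that if independent events have probabilities with sum $\mu$, then at least $h$ of them occur with probability at most $\mu^h$.

For type (I), let $\Gamma$ be the $g\times g$ grid. Choose the images independently and uniformly from the given vertex set. Then draw each $P_e$ independently, conditioned on its ends. The grid is a union of four matchings with at most $g^2$ edges each, and the paths of a matching are independent. A vertex that can lie on the random path touches $2L^2$ or more paths of a given matching with probability at most $g^{-2L^2}\le n^{-2}$. So in some outcome, each vertex on the paths touches at most $8L^2$ paths. It then has at most $16L^2$ images in its closed neighborhood.

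For type (II), let $m=\lceil4g/\theta\rceil$. Independently draw $u_1,\dots,u_m$ from $\nu$, and draw $2gm$ paths. Consider a vertex that can lie on the random path. In expectation it touches at most $10/g$ of the paths and has at most $5/g^2$ of the $u_a$ in its closed neighborhood. So condition (ii) of Lemma B.2 holds with probability $1-o(1)$.

By Chernoff's bound, a given path is touched by $u_a$ for fewer than $2g$ indices $a$ with probability at most $e^{-g/2}$. Fix an outcome in which this happens for no path and (ii) holds. After naming the sides suitably, at least $gm$ of the paths are each touched by $u_a\in V_1$ for at least $g$ indices $a$.

Build $\Gamma$ on these indices by going through those paths. For each path, add a new edge between two of its indices, and let $P_e$ be the corresponding subpath. If at some point no new edge is available, $\Gamma$ has a clique on $g$ vertices. Otherwise $\Gamma$ has at least $gm$ edges and at most $m$ vertices. In both cases $\mathrm{tw}(\Gamma)+1\ge g$. Discard the isolated vertices and apply Lemma B.2. ∎

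### B.3 Proof of Theorem 4.1

By Lemma B.3 we may assume that $G$ has no obstruction. Set
$$F=\lfloor n^{1/L}\rfloor+1,\qquad\theta_j=g^{-4}(4g^3)^{-j},\qquad Q=\lceil4FKg^3/\theta_L\rceil,\qquad\eta=g^{-3}/16.$$
Then $Q\le n^{5/L+o(1)}$, so Lemma B.1 applies with $R=\lceil n^{11/L}\rceil$.

Splitter plays in stages. A stage that starts at position $W_0$ ends as soon as $|W|\le(1-\eta)|W_0|$. There are $O(g^3\log n)$ stages. We show that each ends within $1+LF$ uses of Lemma B.1. The total number of moves is then $O(g^3LFQR\log^2n)\le R^2$.

Suppose that a stage does not end this soon. A **barrier of level $j$** consists of two sets $A,B$ and a measure $\lambda$ of total mass $Q$ on the vertices of $G$. At the time it is built, we require that:

(a) $A$ and $B$ each contain at least $\eta|W_0|$ vertices of $W_0$;

(b) $\lambda(N[v])\le K$ for all $v\in W$; and

(c) every path $P$ in $G[W]$ from $A$ to $B$ has $\lambda(N[P])\ge\theta_jQ$.

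These properties persist as $W$ shrinks. By (a), both $A$ and $B$ meet $W$ until the stage ends. The *interior* of the barrier is $W\setminus(A\cup B)$.

**Claim 1:** One use of Lemma B.1 gives a barrier of level 0.

**Proof of Claim 1:** Let $W_i$ be the position at the end of round $i$. Consider the zero-sum game in which one player picks a path in $G[W_i]$ for every ordered pair of its vertices, and the other picks $u\in W_i$. The payoff is the fraction of pairs whose path $u$ touches. A value of at most $g^{-3}$ would give an obstruction of type (I). By the minimax theorem, there is therefore a distribution $\nu_i$ on $W_i$ for which
$$\rho_i(x,y)=\min\{\nu_i(N[P]):P\text{ is an }x\text{–}y\text{ path in }G[W_i]\}$$
has average at least $g^{-3}$ over $W_i^2$. Splitter chooses this $\nu_i$.

After $Q$ rounds, let $\lambda=\sum_i\nu_i$, so that (b) holds. Define $\rho$ from $\lambda$ and the current $G[W]$ in the same way. It satisfies the triangle inequality, $\rho(x,x)\le K$, and $\sum_i\rho_i\le\rho\le Q$. At most a $2\eta$ fraction of the pairs in $W_i^2$ lie outside $W^2$. So $\rho$ has average at least $g^{-3}Q/2$ over $W^2$. Call a pair *far* if its distance is at least $g^{-3}Q/4$. At least a $g^{-3}/4=4\eta$ fraction of the pairs are far.

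Put $h=\theta_0Q\ge K$. We grow regions as in [17]. Pick a vertex $x$ of $W$ that has not been discarded. Let $O_p$ be the set of undiscarded vertices within distance $ph$ of $x$, and take the least integer $p\ge1$ with $|O_{p+1}|\le2|O_p|$. Then $p\le\log n+1$. Call $O_p$ a region, discard $O_{p+1}$, and repeat. The regions contain at least half of $W$, and any two are at distance more than $h$.

If every region has fewer than $2\eta|W|$ vertices, divide the regions greedily into two unions $A,B$, each of size at least $2\eta|W|$. Otherwise let $A$ be a region of at least this size, and let $B$ be the set of vertices of $W$ at distance more than $h$ from $A$. Two vertices outside $B$ are at distance at most $2h(\log n+2)<g^{-3}Q/4$. So every far pair has a member in $B$, which gives $|B|\ge2\eta|W|$. In both cases (a) and (c) hold, since $|W|\ge|W_0|/2$. Claim 1 follows.

**Claim 2:** Given a barrier of level $j<L$ with $z$ interior vertices, at most $F$ uses of Lemma B.1 give a barrier of level $j+1$ with at most $z/F$ interior vertices.

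**Proof of Claim 2:** For $v$ in the current position $W$, let $f(v)$ be the minimum of $\lambda(N[P])$ over the paths $P$ in $G[W]$ from $A$ to $v$. We keep $f$ fixed while $W$ shrinks. It is at most $K$ on $A\cap W$ and at least $\theta_jQ$ on $B\cap W$. Any path $P$ in $G[W]$ from $x$ to $y$ satisfies
$$f(y)-f(x)\le\lambda(N[P]).\tag{2}$$
By (b), the values of $f$ at adjacent vertices differ by at most $K$.

Put $\theta=\theta_j/(4F)$ and $h=\theta Q$. Then $h\ge Kg^3>3K$, and $\theta\ge1/Q\ge1/n$. For $1\le i\le2F$, define
$$A_i=A\cup\{v:f(v)\le(2i-1)h\},\qquad B_i=B\cup\{v:f(v)\ge2ih\}.$$
The sets $W\setminus(A_i\cup B_i)$ are disjoint subsets of the old interior. Choose $F$ indices $i$ for which this set has at most $z/F$ vertices.

For each chosen $i$ in turn, Splitter uses Lemma B.1. At the end of a round, consider the paths in $G[W]$ from $A_i$ to $B_i$ with no internal vertex in $A_i\cup B_i$. Such paths exist because $W$ is connected and meets both sets. By the minimax theorem, one of the following holds.

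- Some distribution on these paths is $\theta_{j+1}$-spread. Splitter records it and goes on to the next index.
- Some distribution $\nu$ on $W$ has $\nu(N[P])\ge\theta_{j+1}$ for all these paths. Splitter chooses $\nu$ and continues.

If the second case occurs for all $Q$ rounds of some index $i$, then $A_i$, $B_i$ and the sum of the chosen distributions form the required barrier.

Otherwise we have recorded a random path for each of the $F$ indices. On a path for index $i$, the values of $f$ lie between $(2i-1)h-K$ and $2ih+K$. As $h>3K$, no vertex of a path for one index touches a path for another. The uniform mixture of the $F$ random paths is therefore spread with parameter $\theta_{j+1}/F=\theta g^{-3}$.

Now let $\nu=\lambda/Q$, where $\lambda$ belongs to the old barrier. By (2), every path $P$ in the mixture has $\nu(N[P])\ge h/Q=\theta$. By (b), each of its vertices has $\nu(N[v])\le K/Q\le\theta g^{-3}$. This is an obstruction of type (II), contrary to our assumption. Claim 2 follows.

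Together, the claims give a barrier of level $L$ with at most $n/F^L<1$ interior vertices. So $W\subseteq A\cup B$. Since $W$ is connected and meets both sets, some path $P$ from $A$ to $B$ in $G[W]$ has at most two vertices. Then $\lambda(N[P])\le2K<\theta_LQ$, contradicting (c). This completes the proof of Theorem 4.1. ∎

## C A Strategy for Graphs of Small Sim-Width

**Proof of Theorem 6.1:** Let $n=M$, $K=\log(4n)$, $Q=\lceil4K+1\rceil(k+1)$ and $R=\lceil cQ^2\ln(4n)\rceil$ for a large absolute constant $c$. Sim-width does not increase in induced subgraphs. By Theorem 5.3 it is enough to win the $R$-game on a graph of sim-width at most $k$ with at most $n$ vertices.

A position with one vertex disappears in one move. For any other position $W$, some edge of the tree gives a cut with at most $2|W|/3$ vertices of $W$ on each side. Splitter uses Lemma B.1. At the end of each round, if the position still meets both sides, it contains an edge across the cut. Splitter takes $\nu_i$ to be uniform on the two ends of that edge.

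Suppose that this continues for $Q$ rounds. By Lemma B.1, each end of a chosen edge touches at most $2K$ earlier chosen edges. Greedy coloring divides the chosen edges into at most $4K+1$ induced matchings. One of them has at least $k+1$ edges across the cut, which is impossible.

So the position shrinks by a factor of $2/3$ within $O(QR\log n)$ moves. The game ends within $O(QR\log^2n)\le R^2$ moves. As $R=O(k^2\log^3M)$, the theorem follows. ∎
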